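# Approximating the Smallest Subnetwork to Tax

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many edges of a Wardrop network must be taxable to turn a given flow, such as the social optimum, into an equilibrium. This is the minimum tollbooth problem. For two commodities and linear latency functions, we show that it is NP-hard to approximate within $2^{(\log m)^{1-\varepsilon}}$, where $m$ is the number of edges. For single-source networks of arbitrary topology, with the latencies of the target flow given as rational numbers, we obtain a randomized $O(m^\varepsilon)$-approximation in expected polynomial time for every fixed $\varepsilon>0$. In expected quasi-polynomial time the factor improves to $2^{O(\sqrt{\log m\log\log m})}$. The same guarantees hold for deleting the fewest arcs that meet all negative cycles of a digraph, and for minimum length-bounded cuts.

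## 1 Introduction

Selfish drivers ignore the delay they cause to others, so a Wardrop equilibrium usually has larger total latency than necessary. Marginal cost taxes remove this inefficiency [4], but they charge for every congested edge. Hoefer, Olbrich, and Skopalik [17] therefore asked what can be done when only a given subnetwork is taxable. For linear latencies, they proved that computing optimal taxes is NP-hard with two commodities and polynomial on parallel links.

We consider the choice of the subnetwork itself: find the smallest one on which taxes still remove all inefficiency. This is known as the *minimum tollbooth problem*. We show that its approximability changes between one commodity and two, without any restriction on the topology.

In Sect. 3 we prove that with two commodities and linear latencies, a factor of $2^{(\log m)^{1-\varepsilon}}$ is NP-hard to achieve. We also show that the single-commodity problem is equivalent to meeting all negative cycles of a digraph with the fewest arcs.

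Our main result, in Sect. 4, is a randomized algorithm for networks in which all commodities share a source. Given a target flow with rational latencies and an integer $D\ge1$, it approximates the minimum number of taxed edges within
$$(\log m)^{O(D)}\,m^{O(1/D)}$$
in expected time $m^{O(D)}$ times a polynomial in the input length. The target flow becomes an exact equilibrium, and the factor does not depend on the numbers in the input. A suitable $D$ gives the factor $2^{O(\sqrt{\log m\log\log m})}$. By Sect. 3, this factor is out of reach for two commodities unless NP has randomized quasi-polynomial algorithms. Whether one commodity admits a polylogarithmic factor remains open.

**Related Work.** Taxes with prescribed support or upper bounds were studied further in [7, 14, 18]. The minimum tollbooth problem is due to Hearn and Ramana [16], and Bai et al. [1] proved it NP-hard for many commodities. Harks et al. [15] showed APX-hardness for a prescribed single-commodity flow and gave first approximation results.

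The closest work is by Basu et al. [3]. They proved hardness within $1.1377$ for one commodity and linear latencies, and solved series-parallel networks exactly. They left open the approximability for several commodities, and whether there is a PTAS when the optimum uses every edge. Theorems 4 and 5 address these two questions.

We know of no earlier subpolynomial guarantee for general single-commodity networks. By Theorem 5, any such guarantee carries over to length-bounded edge cuts. For these, the best factor we know of on $n$-vertex graphs with unit lengths is $O(n^{2/3})$, and the natural linear program has a polynomial integrality gap [2]. Constant factors are excluded under the Unique Games Conjecture [20]. The parameterized complexity of meeting all negative cycles is studied in [5]. The special case of feedback arc sets has polylogarithmic approximations [10, 21].

We use several known tools: the Sherali–Adams relaxation [24], clustering by random shifts [22, 23], scaling of arc lengths [11], and rounding inside the ellipsoid method [8]. We also use region growing [10, 21], repeated under arc deletions as in [6]. Coupling the taxes seen by one commodity through a second commodity already occurs in [17]. The main new ingredient is the recursive rounding in Lemma 6.

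## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $m$ edges. We allow parallel edges but no loops. Commodity $i$ routes a demand $d_i>0$ from $s_i$ to $t_i$. The network is *single-source* if all $s_i$ coincide. Each edge has a continuous, non-decreasing latency function $\ell_e\ge0$ and may carry a tax $\tau_e\ge0$. A feasible path flow $f$ induces edge flows $f_e$, and an edge is *used* if $f_e>0$. The flow is *optimal* if it minimizes $\sum_e f_e\ell_e(f_e)$. Logarithms are binary.

**Definition 1** *A feasible flow $f$ is an* equilibrium *for taxes $\tau$ if every path with positive flow is a shortest path of its commodity for the costs $\ell_e(f_e)+\tau_e$.*

Equivalently, $\sum_e(\ell_e(f_e)+\tau_e)f_e$ equals the sum of the shortest-path costs weighted by the demands. The property therefore depends only on the edge flows.

**Lemma 1 ([4])** *For latencies $\ell_e(x)=a_ex+b_e$ with $a_e,b_e\ge0$, a flow $f$ is optimal if and only if it is an equilibrium for the taxes $a_ef_e$.*

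**Definition 2** *A set $S\subseteq E$* enforces *$f$ if $f$ is an equilibrium for some taxes that vanish outside $S$. In the problem* MinTB *we are given a flow $f$, the rational numbers $\ell_e(f_e)$, and a set $T$ of taxable edges that enforces $f$. The task is to find a smallest $S\subseteq T$ that enforces $f$.*

For strictly increasing linear latencies, the optimal edge flows are unique, and so are the equilibrium edge flows under any taxes. In this case $S$ enforces the optimum exactly when optimal taxes on $S$, in the sense of [17], leave no inefficiency.

**Definition 3** *Let $H$ be a digraph with integer arc lengths $\lambda_e$. A* blocker *is a set of arcs that meets every directed cycle of negative length.*

A set $F$ is a blocker if and only if there is a *potential* $\pi$ with $\pi_v-\pi_u\le\lambda_e$ for every arc $e=(u,v)\notin F$.

**Lemma 2** *From a single-source instance of* MinTB *one can construct in polynomial time a digraph $H$ with $O(m^2)$ arcs and the following properties. Its smallest blocker is no larger than the smallest enforcing subset of $T$. Every blocker $F$ yields, in polynomial time, enforcing taxes on at most $|F|$ edges of $T$.*

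*Proof.* Discard the vertices that the source cannot reach, and write $\ell_e$ for $\ell_e(f_e)$. A set $S$ enforces $f$ if and only if the system
$$\pi_v-\pi_u\ge\ell_e\quad(e=(u,v)\text{ used}),\qquad \pi_v-\pi_u\le\ell_e\quad(e=(u,v)\notin S)$$
is solvable. Indeed, the distances from the source under enforcing taxes solve it. Conversely, a solution gives the enforcing taxes $\tau_e=\max\{0,\pi_v-\pi_u-\ell_e\}$.

Let $H$ contain a forward arc $(u,v)$ of length $\ell_e$ for every edge, and a backward arc $(v,u)$ of length $-\ell_e$ for every used edge. Scale the lengths to integers. Replace each arc by $m+1$ parallel copies, except for the forward arcs of $T$. Then $S\subseteq T$ enforces $f$ exactly when its forward arcs form a blocker.

Given a blocker $F$ with $|F|\ge m$, we use $T$. A smaller blocker leaves a copy of every multiple arc, so its forward arcs of $T$ already form a blocker. □

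## 3 Hardness for Linear Latency Functions

We first show that in acyclic networks we may prescribe edge lengths and still make the target flow optimal.

**Lemma 3** *Let $G$ be acyclic, let $f$ be a rational flow that uses every edge, and let $\lambda$ be integer lengths. Suppose that for given integer taxes $\tau^\circ$, all paths with positive flow are shortest for $\lambda+\tau^\circ$. Then one can compute in polynomial time strictly increasing linear latencies for which $f$ is optimal. For these latencies, $f$ is an equilibrium for $\tau$ if and only if all paths with positive flow are shortest for $\lambda+\tau$.*

*Proof.* Number the vertices in topological order, and let $h_e\ge1$ be the difference between the numbers of the ends of $e$. Adding a multiple of $h$ to the lengths changes no comparison between paths with the same ends. Put $K=1+\max_e(\tau_e^\circ+|\lambda_e|)$ and
$$a_e=(\tau^\circ_e+h_e)/f_e>0,\qquad b_e=\lambda_e-\tau_e^\circ+(K-1)h_e\ge0.$$
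Then $\ell_e(f_e)=\lambda_e+Kh_e$, which gives the characterization of equilibria. Moreover, $\ell_e(f_e)+a_ef_e=\lambda_e+\tau_e^\circ+(K+1)h_e$. Thus $f$ is optimal by Lemma 1. □

Call an instance *plain* if $T=E$, the latencies are linear and strictly increasing, and the target flow is optimal and uses every edge.

**Theorem 4** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate* MinTB *within $2^{(\log m)^{1-\varepsilon}}$, even on plain instances with two commodities.*

*Proof.* Consider a monotone formula
$$\bigwedge_j\ \bigvee_{r=1}^{q}\ \bigwedge_{i\in S_{jr}}y_i$$
with non-empty sets $S_{jr}$ and $W$ occurrences of variables. Let $k$ be the least number of true variables in a satisfying assignment. Dinur and Safra [9] proved that approximating $k$ within $2^{(\log W)^{1-\varepsilon}}$ is NP-hard for every $\varepsilon\in(0,1)$. Repeating terms gives all clauses the same number $q$ of terms.

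We introduce terminals $s_1,t_1,s_2,t_2$ and a vertex $y_i$ for each variable that occurs. Clause $j$ has vertices $z_{j,0}=s_1,z_{j,1},\dots,z_{j,q}=t_1$. Each occurrence $\omega=(j,r,i)$ has vertices $u_\omega,v_\omega$. The edges are as follows.

| Edges | Length | Parallel copies |
|---|---|---|
| $(z_{j,r-1},u_\omega)$, $(u_\omega,v_\omega)$, $(v_\omega,z_{j,r})$ | $0$ | $1$ |
| $(s_2,y_i)$ | $0$ | $W$ |
| $(y_i,u_\omega)$, $(v_\omega,t_2)$ | $0$ | $W^2$ |
| $(s_1,t_1)$ | $q-1$ | $W^2$ |
| $(s_2,t_2)$ | $1$ | $W^2$ |

The network is acyclic and has $O(W^3)$ edges. Commodity one sends one unit over $(s_1,t_1)$ and, for each $\omega$, one unit along some path through $u_\omega$. Commodity two sends one unit over $(s_2,t_2)$ and one along each path $s_2,y_i,u_\omega,v_\omega,t_2$. Flow is split evenly among parallel copies.

Suppose that the variables in $Y$ satisfy the formula, and select one satisfied term in each clause. Put tax one on

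- all copies of $(s_2,y_i)$ for $i\in Y$,
- $(u_\omega,v_\omega)$ for each occurrence of a variable outside $Y$,
- $(z_{j,r-1},u_\omega)$ for each occurrence of a variable of $Y$ in a term that is not selected.

A selected term costs zero to traverse, and every other term costs one. Hence all $s_1$–$t_1$ paths cost $q-1$. All used paths of commodity two cost one, and none of its paths costs less. We have taxed at most $W|Y|+W$ edges. The all-true assignment supplies $\tau^\circ$ for Lemma 3, which makes the instance plain.

Conversely, consider any enforcing taxes. Parallel copies are all used and thus have equal taxes. If an edge with $W^2$ copies is taxed, at least $Wk$ edges are taxed. Otherwise, let $Y$ be the set of variables for which $(s_2,y_i)$ is taxed. Commodity two forces tax one on $(u_\omega,v_\omega)$ for every occurrence of a variable outside $Y$. A clause not satisfied by $Y$ would then contain an $s_1$–$t_1$ path of cost at least $q$. But every edge of this path lies on a shortest path from $s_1$, so the path costs $q-1$. Hence $Y$ satisfies the formula, and again at least $Wk$ edges are taxed.

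The optimum therefore lies between $Wk$ and $2Wk$. Since $\varepsilon$ is arbitrary, the theorem follows. □

For one commodity, Lemma 2 has a converse.

**Theorem 5** *Let $H$ have $M$ arcs and a smallest blocker of size $k\ge1$. One can construct in polynomial time an integer $W$ and a plain single-commodity instance whose optimum is at most $(1+1/M)Wk$. Every enforcing set $S$ yields a blocker of size at most $|S|/W$. Hence, unless P = NP, such instances admit no PTAS, and under the Unique Games Conjecture they admit no constant factor.*

*Proof.* Let $H$ have $n$ vertices, none isolated, and put $W=M(n+2M)$. Join a new source $s$ to every vertex of $H$. Replace each arc $e=(u,v)$ by a vertex $z_e$, with $W$ parallel edges $(u,z_e)$ of length $\lambda_e$ and single edges $(v,z_e)$ and $(z_e,t)$. The $n+2M$ single edges have length zero. Choose an $s$–$t$ flow that uses every edge.

A set $S$ enforces this flow exactly when some potential increases along every edge by at least its length, with equality outside $S$. If a copy of $(u,z_e)$ is outside $S$, then $\pi_v\le\pi_{z_e}=\pi_u+\lambda_e$. Thus the arcs all of whose copies lie in $S$ form a blocker.

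Conversely, take a blocker $F$ with potential $\pi$. Put $\pi_{z_e}=\max\{\pi_u+\lambda_e,\pi_v\}$, and choose $\pi_s$ small and $\pi_t$ large. This taxes at most $W|F|+n+2M$ edges. Lemma 3 makes the instance plain.

If all lengths are $-1$, blockers are feedback arc sets. Finding a smallest one is APX-hard [19], and hard within every constant under the Unique Games Conjecture [13]. □

## 4 Single-Source Networks

By Lemma 2, it suffices to approximate the smallest blocker. We relax the unknown potential to a family of locally consistent random variables. We then round this family to a potential that satisfies most constraints approximately. Finally, a scaling procedure turns this approximate guarantee into an exact one.

### 4.1 Local Distributions

**Definition 4** *An $r$-local distribution of variables $(\pi_v)_{v\in V}$ with a finite range assigns a joint distribution to every set of at most $r$ variables, such that these distributions agree on intersections.*

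Local distributions are the solutions of a linear program [24]. We write $\Pr$ and $\mathrm E$ for their probabilities and expectations, and $\mathbf P$ for the random choices of our algorithm.

Rounding $\pi_v$ to its mean does not work, because rare large violations become small violations on many arcs. We could concentrate them again with a random staircase function that is flat except on a $1/R$ fraction of the line. However, its slope $R$ also magnifies the permitted differences.

We therefore subtract a nearby reference variable and split the remainder into two parts. One part has a range that is $R$ times smaller. The other is non-zero $R$ times less often. Only the second part passes through the staircase, and its rarity pays for the slope. Both parts are rounded recursively.

Fix integers $N\ge4$ and $D\ge1$, and a $(D+3)$-local distribution of at most $N$ variables with values in $\{0,\dots,N\}$. Put
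$$L=\lceil\log N\rceil,\qquad \Lambda=2L+4,\qquad K_t=5^{t+1}\Lambda,\qquad \Gamma=2^{D+4}K_D.$$
Let $R$ be the least multiple of four with $R\ge\max\{48,8D\}$ and $(R/2)^D\ge\Gamma N^2$. For $0\le t\le D$, put
$$\delta_t=\frac{\Lambda^{t-D}}{10R^2},\qquad \zeta=\frac{\delta_0}{R},\qquad A=\frac{1000^D}{\zeta}.$$
Then $\Gamma\le A\le(\log N)^{O(D)}N^{O(1/D)}$.

**Definition 5** *A* signal *of height $t$, mass $p\in(0,1]$ and range $J>0$ is a family $(\rho_v)_{v\in U}$, $U\subseteq V$, with the following properties. There is a set of at most $D-t+1$ reference variables such that each $\rho_v$ is a function of these and $\pi_v$. Furthermore,*
$$|\rho_v|\le J,\qquad \Pr[\rho_v\ne0]\le p,\qquad pJ\le (R/2)^t/N.$$
*A tuple $(u,v,w,x,\gamma)$ with $u,v\in U$, $w\ge1$, $x\ge1/N$ and $\gamma\ge0$ is* admissible *if $\Pr[\rho_v-\rho_u>w]\le x$ and, in case $\gamma>0$, also*
$$p=1\quad\text{and}\quad\Pr[\rho_u-\rho_v\ge\gamma]\ge\tfrac14+\tfrac{2t}{R}.$$

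For a signal, we write $\mu_v=\mathrm E\rho_v/p$ and $d(u,v)=\mathrm E|\rho_u-\rho_v|/p$.

### 4.2 Rounding to a Potential

**Lemma 6** *For every signal of height $t$ one can sample a function $\psi$ on $U$ such that*

1. *$|\psi(v)-\mu_v|\le\delta_tJ$ for all $v$, with certainty;*
2. *$\psi(v)=0$ with certainty if $\Pr[\rho_v\ne0]\le\zeta p$;*
3. *every admissible tuple satisfies*
$$\mathbf P\big[\psi(v)-\psi(u)>K_tw-2^{-t-3}\gamma\big]\le\frac{1000^t\,x}{\zeta p}.$$

*Proof.* Put $\alpha=\delta_tJ$ and $\beta=\alpha/\Lambda$. We use induction on $t$. No expression below involves more than $D+3$ variables.

*Easy cases.* The difference $\rho_v-\rho_u$ is non-zero with probability at most $2p$ and never exceeds $2J$. An admissible tuple therefore satisfies
$$\mathrm E(\rho_v-\rho_u)^+/p\le 2w+2Jx/p.\tag{1}$$
Property 3 is trivial if $x\ge\zeta p$, so assume $x<\zeta p$. Then the right side of (1) is at most $2w+\alpha$. Since $\mu_v-\mu_u=2\,\mathrm E(\rho_v-\rho_u)^+/p-d(u,v)$, property 1 alone implies
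$$\psi(v)-\psi(u)\le4w+4\alpha-d(u,v).$$
Also $d(u,v)\ge\gamma/4$. If $w\ge\beta$, the bound is at most $5\Lambda w-\gamma/4$. If $d(u,v)\ge8\alpha$, it is at most $4w-\gamma/8$. Given property 1, it thus remains to prove property 3 when
$$x<\zeta p,\qquad w<\beta,\qquad d(u,v)<8\alpha.\tag{2}$$

*Height zero.* Set $\psi(v)=0$ where property 2 requires it, and $\psi(v)=\mu_v$ elsewhere. In the first case $|\mu_v|\le\zeta J\le\alpha$, so property 1 holds. Case (2) cannot occur: $x<\zeta p$ gives $p>1/N$, hence $J<1$ and $\beta<w$.

*Splitting the signal.* Let $t\ge1$, so that $\beta=\delta_{t-1}J$ and $\zeta J\le\beta/R$. The *centers* are the elements of $U$ and an extra element $o$ with $\rho_o=0$. For a center $c$, let
$$U_c=\{v\in U: d(c,v)\le J/R^2\}.$$
For $v\in U_c$, write $\rho_v-\rho_c=y'+y''$, where $y'$ is the point of $[-J/R,J/R]$ nearest to $\rho_v-\rho_c$. With $g(y)=(2y+|y|)/3$, define
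$$\rho'_v=g(y'),\qquad\rho''_v=g(y'').$$
Both are non-decreasing, $1$-Lipschitz functions of $\rho_v-\rho_c$, and both form signals of height $t-1$ on $U_c$. The *inner* signal $\rho'$ has mass $p'=\min\{1,2p\}$ and range $J/R$. By Markov's inequality, the *outer* signal $\rho''$ has mass $p/R$ and range $2J$.

Since $y'$ and $y''$ never have opposite signs, $\rho'_v+\rho''_v=g(\rho_v-\rho_c)$. The normalized means of the two signals thus satisfy
$$\mu_c+\frac32\Big(\frac{p'}{p}\mu'_v+\frac1R\mu''_v\Big)=\mu_v+\frac12d(c,v).$$
Sample $\psi'_c$ and $\psi''_c$ for the two signals by induction. They differ from $\mu'$ and $\mu''$ by at most $\beta/R$ and $2\beta$, respectively. Here and below, all random choices are independent.

*The staircase.* Divide the line into cells $[i\beta/3,(i+1)\beta/3]$, $i\in\mathbb Z$. Choose an integer $\theta$ uniformly from $[R/4,R/2)$, and call cell $i$ a *ramp* if $i\equiv\theta\pmod R$. Let $\sigma$ be the continuous function with $\sigma(0)=0$, slope $R$ on ramps, and slope zero elsewhere.

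This function fixes the multiples of $R\beta/3$, so $|\sigma(y)-y|\le R\beta/3$. It vanishes on $[-4\beta,4\beta]$. A fixed interval of length $10\beta$ meets at most $32$ cells, and hence meets a ramp with probability at most $128/R$.

For $v\in U_c$, define
$$\psi_c(v)=\mu_c+\frac32\Big(\frac{p'}{p}\psi'_c(v)+\frac1R\sigma(\psi''_c(v))\Big).$$
Adding the three errors gives
$$\big|\psi_c(v)-\mu_v-\tfrac12d(c,v)\big|\le\frac{3\beta}{R}+\frac{3\beta}{R}+\frac\beta2\le\beta.\tag{3}$$

*Combining the centers.* For $c\in U$, draw $Y_c\in\{0,\dots,L\}$ with $\mathbf P[Y_c\ge i]=2^{-i}$ for $0\le i\le L$. Define penalties $q_c=2\beta(L+1-Y_c)$ and $q_o=0$, and set
$$\psi(v)=\min\{\psi_c(v)+q_c:\ v\in U_c\}.$$
By (3), $\psi(v)\ge\mu_v-\beta$. The center $c=v$ shows $\psi(v)\le\mu_v+\beta+q_v\le\mu_v+\alpha$. This proves property 1.

For property 2, suppose $\Pr[\rho_v\ne0]\le\zeta p$. Then $|\mu_v|\le d(o,v)\le\zeta J\le\beta/R$, and $v\in U_o$. Induction gives $\psi'_o(v)=0$. The outer signal of $o$ has $|\mu''_v|\le R\,d(o,v)\le\beta$, so $|\psi''_o(v)|\le3\beta$. Therefore $\psi_o(v)=0$. Every other center contributes at least $\mu_v-\beta+2\beta\ge0$, so $\psi(v)=0$.

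*Few centers matter.* Now assume (2). Give center $c$ the score $d(c,u)/2+q_c$, and call it a *candidate* if its score is within $2\beta$ of the minimum. Comparison with the center $u$ shows that a candidate has $d(c,u)\le2\alpha$. Hence $d(c,v)<10\alpha\le J/R^2$, and $u,v\in U_c$. By (3), a center $c$ that attains $\psi(u)$ is a candidate. For this center,
$$\psi(v)-\psi(u)\le\psi_c(v)-\psi_c(u).\tag{4}$$

The expected number of candidates is at most seven. Indeed, if $c\in U$ is a candidate and $Y_c\le L-2$, raising $Y_c$ by two makes $c$ the unique minimizer of the score. The new outcome has at least a quarter of the probability of the old one. Such candidates thus contribute at most four in expectation. Those with $Y_c\ge L-1$ contribute at most $N2^{1-L}\le2$, and $o$ contributes at most one.

*One center.* Fix $c$ with $u,v\in U_c$, and put $\xi=1000^{t-1}x/(\zeta p)$.

The tuple $(u,v,w,x,\gamma/3)$ is admissible for the inner signal. For $\gamma>0$, this holds because the slopes of $g$ are at least $1/3$, and truncation affects $u$ or $v$ with probability at most $2/R$. So, except with probability $\xi$,
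$$\psi'_c(v)-\psi'_c(u)\le K_{t-1}w-2^{-t-2}\gamma/3.\tag{5}$$

The tuple $(u,v,w,x,0)$ is admissible for the outer signal. So, except with probability $R\xi$,
$$\psi''_c(v)-\psi''_c(u)\le K_{t-1}w.\tag{6}$$
Applying (1) to the outer signal and using (2) gives $\mu''_v-\mu''_u\le2w+4JRx/p\le6\beta$. The fixed interval $I=[\mu''_u-2\beta,\mu''_u+8\beta]$ therefore contains $\psi''_c(u)$, and $\psi''_c(v)$ does not exceed its right end. If (6) holds, or if $I$ meets no ramp, then
$$\sigma(\psi''_c(v))-\sigma(\psi''_c(u))\le RK_{t-1}w.\tag{7}$$
By independence, (7) fails with probability at most $R\xi\cdot128/R=128\xi$.

Since $1\le p'/p\le2$, inequalities (5) and (7) give
$$\psi_c(v)-\psi_c(u)\le\tfrac92K_{t-1}w-2^{-t-3}\gamma\le K_tw-2^{-t-3}\gamma.$$
The set of candidates depends only on the penalties, which are independent of the functions $\psi_c$. By (4), the probability in property 3 is at most $7\cdot129\,\xi\le1000\,\xi$. □

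**Lemma 7** *Given a root $c\in V$, one can sample $\varphi:V\to\mathbb Q$ with an expected number of $N^{O(D)}$ arithmetic operations, such that the following holds for all $u,v\in V$ and $x\ge1/N$.*

1. *If $w\ge1$ and $\Pr[\pi_v-\pi_u>w]\le x$, then $\mathbf P[\varphi(v)-\varphi(u)>Aw]\le Ax$.*
2. *If $\Pr[\pi_v-\pi_u>-1]\le x$, then $\mathbf P[\varphi(v)-\varphi(u)>-1]\le Ax$.*
3. *If $\Pr[\pi_v\ne\pi_c]\le1/A$, then $\varphi(v)=0$.*

*Proof.* The variables $\rho_v=\Gamma(\pi_v-\pi_c)$ form a signal of height $D$, mass one and range $\Gamma N$. Take $\psi$ from Lemma 6 and put $\varphi=\psi/K_D$.

The first claim follows from the tuple $(u,v,\Gamma w,x,0)$ and $\Gamma\le A$. For the second, we may assume $x\le1/2$. Then $(u,v,1,x,\Gamma)$ is admissible because $R\ge8D$, and $K_D-2^{-D-3}\Gamma=-K_D$. The third claim follows from $1/A\le\zeta$.

The recursion has depth $D$, and each call makes at most $2N+2$ further calls. Each expectation is a sum of at most $(N+1)^{D+3}$ terms. □

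### 4.3 An Approximation Algorithm for Choosing the Taxed Edges

Let $H$ have $n$ vertices and $M$ arcs, and assume it contains a negative cycle. After treating loops separately and discarding vertices on no cycle, we have $2\le n\le M$. We use Lemma 7 with $N=2M$.

Algorithm 1 receives *weights* $x_e$ that are positive multiples of $1/M$. We write $x(F)=\sum_{e\in F}x_e$. The algorithm either returns a blocker or *refutes* $x$. A refutation is an inequality $a^\top y\ge b$ with $a\ge0$ that holds for the incidence vectors of all blockers but fails for $x$.

The algorithm maintains a working subgraph, whose strongly connected components are called *pieces*. It *removes* an arc by adding it to the output. It *drops* an arc, at no cost, if the arc lies on no negative cycle of the working subgraph. In both cases the arc leaves the working subgraph. *Shifting by* a function $h$ replaces the length of each working arc $e=(u,v)$ by $\lambda_e+h(u)-h(v)$. This preserves the lengths of closed walks.

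---

**Algorithm 1** BLOCK$(H,\lambda,x)$

1. **if** a negative cycle has weight below one **then** refute $x$
2. remove all arcs with $x_e>1/2$, and set $\Delta\leftarrow\max_e|\lambda_e|$
3. **while** $\Delta\ge1/n$ **do** (one *round*)
   - drop all arcs with $\lambda_e>n\Delta$
   - *split* the pieces
   - **for** every piece $Z$ with at least two vertices **do**
     - *align* $Z$, and set $B\leftarrow3M^2\Delta$
     - **while** $B>\Delta/2$ **do** *improve* $Z$, and set $B\leftarrow(1-\frac1{8A})B$
   - $\Delta\leftarrow\Delta/2$
4. **return** the removed arcs

---

The three operations are defined in the next proof. Improving does the scaling. Splitting and aligning ensure that each arc is charged in few rounds, however many rounds there are.

**Lemma 8** *Algorithm 1 either refutes $x$ or returns a blocker of size $O(A^2\log^3M)\,x(H)$. Its expected running time is $M^{O(D)}$ times a polynomial in the input length.*

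*Proof.* The weights are positive multiples of $1/M$. Dynamic programming therefore finds a shortest walk between given vertices subject to any weight bound of at most one. This implements line 1, since a negative closed walk contains a negative cycle $Q$, and $y(Q)\ge1$ holds for all blockers. From now on,
$$\text{every closed walk of weight below one has non-negative length.}\tag{8}$$
Line 2 removes at most $2x(H)$ arcs. We maintain the invariant that all working arcs have length at least $-\Delta$ at the start of a round.

*Split.* Drop the arcs between different pieces. Suppose that within a piece, the weight distance from $u$ to $v$ exceeds $1/(4A)$. Then the out-ball of $u$ and the in-ball of $v$, both of radius $1/(8A)$, are disjoint. One of them contains at most half of the piece. By symmetry, assume it is the out-ball.

For $0\le r\le1/(8A)$, let $\kappa(r)$ count the arcs leaving the ball of radius $r$. Let $X(r)$ be the weight of the arcs with tail in this ball. Put $\mathrm{vol}(r)=1/M+\int_0^r\kappa$. An arc contributes at most its weight to the integral, so $\mathrm{vol}(r)\le2X(r)\le M$. The volume thus grows by a factor of at most $M^2$, and some radius satisfies
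$$\kappa(r)\le8A\ln(M^2)\,\mathrm{vol}(r)=O(A\log M)\,X(r).$$
Remove these $\kappa(r)$ arcs, recompute the pieces, and repeat.

Every vertex of the chosen ball ends up in a piece of at most half the previous size. Over the whole algorithm, splitting therefore removes $O(A\log^2M)\,x(H)$ arcs. After splitting, any two vertices of a piece lie on a closed walk of
$$\text{weight at most }1/(2A)\text{ and length at most }2n^2\Delta.\tag{9}$$

*Align.* Put $\eta=\Delta/(16n)$. Call two vertices of $Z$ *related* if they lie on a closed walk in $Z$ of weight at most $1/(2A)$ and length at most $\eta$. Walks without arcs are allowed. A vertex is *heavy* if it is related to more than half of $Z$, and *light* otherwise. Choose a root $c\in Z$, heavy if possible.

A closed walk from $c$ is *good* if it has weight at most $1/A$ and length at most $2\eta$. The *core* $C$ is the set of vertices on good walks. Two heavy vertices are related to a common vertex, so $C$ contains every heavy vertex.

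For $v\in C$, let $h(v)$ be the least length of a $c$–$v$ walk of weight at most $1/A$. Put $h=0$ elsewhere. Suppose a good walk consists of a walk $P$ from $c$ to $v$ and a walk $P'$ back. By (8), $h(v)+\lambda(P')\ge0$, and therefore
$$h(v)\le\lambda(P)\le h(v)+2\eta.$$
Now shift by $h$. Every arc of a good walk then has length at most $2\eta$. Walks of weight at most one have at most $M$ arcs, so $|h|\le Mn\Delta$. Hence all lengths are at least $-3M^2\Delta=-B$.

*Improve.* All lengths in $Z$ are at least $-B$. Define
$$\hat\lambda_e=\Big\lceil\frac{2\lambda_e}{B}-\frac1{2n}\Big\rceil\ge-2.$$
By linear programming, search for a $(D+3)$-local distribution with values in $\{0,\dots,2n\}$ such that
$$\Pr[\pi_v-\pi_u>\hat\lambda_e]\le x_e\quad\text{for all working arcs }e=(u,v)\text{ of }Z.\tag{10}$$

A cycle of non-negative length has $\hat\lambda$-length at least $-1/2$, hence at least zero. For any blocker $F$, shortest paths in $Z-F$ thus give an integer potential for $\hat\lambda$ with values in $\{0,\dots,2n\}$. So (10) is feasible when $x$ is replaced by the incidence vector of $F$. If it is infeasible for $x$, Farkas' lemma gives a refutation.

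Otherwise, sample $\varphi$ by Lemma 7 with root $c$. Call $e=(u,v)$ *bad* if
$$\varphi(v)-\varphi(u)>\begin{cases}-1&\text{if }\hat\lambda_e<0,\\ A(\hat\lambda_e+1)&\text{if }\hat\lambda_e\ge0.\end{cases}$$
An arc is bad with probability at most $Ax_e$.

We claim that no arc within $C$ is bad. Since $B>\Delta/2$, all arcs of good walks have $\hat\lambda_e\le0$. Split a good walk at $v$ into $P$ and $P'$ as before. Applying (10) arc by arc, each time to the ends of the arc and $c$, gives
$$\Pr[\pi_v>\pi_c]\le x(P),\qquad\Pr[\pi_c>\pi_v]\le x(P').$$
Hence $\Pr[\pi_v\ne\pi_c]\le1/A$, and $\varphi$ vanishes on $C$. An arc within $C$ has $\Pr[\pi_u=\pi_v]\ge1-2/A>x_e$, so (10) forces $\hat\lambda_e\ge0$. This proves the claim.

Resample until the number of bad arcs is at most $2A$ times the weight of the arcs of $Z$ with an end outside $C$. By Markov's inequality, this takes at most two trials in expectation. Remove the bad arcs and shift by $B\varphi/(8A)$. Arcs within $C$ are unchanged, so the claim also applies in the next improvement.

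A remaining arc with $\hat\lambda_e<0$ now has length at least $-B+B/(8A)$. Any other remaining arc has length at least
$$\frac B2(\hat\lambda_e-1)-\frac B8(\hat\lambda_e+1)\ge-\frac{5B}8.$$
This justifies the update of $B$. After $O(A\log M)$ improvements, the invariant holds for $\Delta/2$.

*Size of the output.* In one round, improving charges $O(A^2\log M)\,x_e$ to an arc $e$, and only if $e$ has a light end. Suppose $v$ is light in $Z$ during the round with value $\Delta$. Consider a later round with value at most $\Delta/(32n^3)$, just after splitting. By (9), every vertex in the piece of $v$ was related to $v$ in $Z$. This piece therefore has at most half as many vertices as $Z$. Each vertex is thus light in only $O(\log^2M)$ rounds, which gives the stated size.

*Correctness and time.* Consider a negative cycle that avoids the removed arcs. None of its arcs can be the first of them to be dropped, so it survives to the end. There its length is at least $-n\Delta>-1$. This contradicts the integrality of the original lengths.

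The number of rounds is linear in the input length. Each linear program has size $M^{O(D)}$, with coefficients in $\{0,\pm1\}$ and right-hand sides that are multiples of $1/M$. Its basic solutions, and hence the values of $\varphi$, have encoding length $M^{O(D)}$. The time bound follows. □

**Theorem 9** *For every integer $D\ge1$, single-source* MinTB *can be approximated within $(\log m)^{O(D)}m^{O(1/D)}$ in expected time $m^{O(D)}$ times a polynomial in the input length. The output always enforces the target flow and always meets the guarantee. In particular, one obtains*

1. *the factor $O(m^\varepsilon)$ in expected polynomial time, for every fixed $\varepsilon>0$;*
2. *the factor $2^{O(\sqrt{\log m\log\log m})}$ in expected quasi-polynomial time.*

*The same holds for the smallest blocker of a digraph with $m$ arcs.*

*Proof.* By Lemma 2 it suffices to treat blockers. If there is no negative cycle, return the empty set. Otherwise, let $F^*$ be a smallest blocker.

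For $k=1,2,\dots$, run the ellipsoid method [12] on the region $\{y\in[0,2]^M:\ y(H)\le k+1\}$, until the volume of the ellipsoid falls below $M^{-M}$. For a query point $y$ in the region, round its coordinates up to positive multiples of $1/M$. Call Algorithm 1 on the resulting vector $x$, which has $x(H)\le k+2$. If it returns a blocker, stop. Otherwise, its refutation also cuts off $y$, since $y\le x$.

For $k=|F^*|$, no cut removes a point of the cube $\mathbf 1_{F^*}+[0,1/M]^M$, which has volume $M^{-M}$. So after polynomially many calls we stop with some $k\le|F^*|$. By Lemma 8, the blocker has size $O(A^2\log^3M)\,|F^*|$.

The two special cases follow with a large constant $D$ and with $D=\lceil\sqrt{\log m/\log\log m}\,\rceil$. □

**Corollary 10** *The guarantees of Theorem 9 hold for deleting the fewest edges from a directed or undirected graph with non-negative integer lengths so that the distance from $s$ to $t$ exceeds a given integer $b$.*

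*Proof.* Add $m+1$ parallel arcs $(t,s)$ of length $-b-1$. A set of original arcs is a blocker exactly when it meets all $s$–$t$ paths of length at most $b$. The parallel arcs are handled as in Lemma 2. Replacing each undirected edge by two opposite arcs loses a factor of at most two. □
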